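# On the Runaway Gradient Heterogeneity of Adversarially Robust Federated Regression with Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust aggregator limits the influence of adversarial clients to a multiple of the spread of the honest gradients. That spread depends on the iterate, which the adversary can move. We ask whether the adversary can thereby enlarge its own influence, and show that for neural networks it can do so without limit. Consider a ReLU or linear network of depth at least three, trained with nearest neighbor mixing followed by any robust rule. On instances with arbitrarily small model heterogeneity $\Gamma$, a single adversarial client can replace the network by *any* network of the same architecture, without changing any prediction before the last round. With step-size $\eta$ and an order-optimal robustness coefficient $\kappa$, this takes $\Theta(1/(\eta\sqrt{\kappa\Gamma}))$ rounds, and larger batches do not help. We extend the attack to every aggregator that commutes with Euclidean similarities, and to identically distributed clients using momentum and the geometric median. For two-layer networks, and for linear networks of any depth, weight decay of order $\sqrt{\kappa\Gamma}$ is necessary and sufficient to keep the iterates bounded.

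## 1 Introduction

In federated learning (FL), a server trains a model from updates computed by $n$ clients. If it averages these updates, one adversarial client can choose the next model outright [8]. Robust aggregators are designed to prevent this. With up to $f$ adversarial clients, an $(f,\kappa)$-robust aggregator returns the honest mean up to a squared error of $\kappa$ times the variance of the honest updates [1].

The resulting guarantees depend on a bound on this variance, called the gradient heterogeneity. Most analyses postulate one [2, 16]. Toso, Anderson, Gupta and Pinot [22] instead derive it from a regression model. In their nonlinear setting, after a sample burn-in, the persistent part of the heterogeneity is of order $\bar J^2\Gamma$. Here $\Gamma$ measures the disagreement between the honest regression functions, and $\bar J$ bounds the Jacobian of the model at every parameter.

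As they note, neural networks have a finite $\bar J$ on compact parameter sets. Their update, like the standard ones, is not projected onto such a set. So while $\Gamma$ is fixed by the data, the size of the Jacobian depends on where the iterates go. This suggests a question: *can the adversary control the heterogeneity of the honest gradients?*

It can. Rescaling the layers of a network leaves its predictions unchanged but multiplies the differences between honest gradients. The adversary spends its small influence on such a rescaling, which gives it more influence in the next round. From depth three on, this influence grows faster than the parameter vector itself, until one update can overwrite the whole model.

**Informal result.** Take any nonzero network of depth at least three, any $1\le f<n/2$ and any $\Gamma>0$. There is a regression problem with model heterogeneity $\Gamma$ on which, against nearest neighbor mixing followed by any robust rule, the adversary achieves
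$$
h_{\theta^{(0)}}=\dots=h_{\theta^{(T-1)}},\qquad h_{\theta^{(T)}}=\texttt{any target network},
$$
with
$$
T\lesssim \frac{1}{\eta\sqrt{(f/n)\,\Gamma}}+\log\log(\texttt{size of the target}).
$$

### 1.1 Contributions

- We identify a feedback loop between adversarial influence and honest heterogeneity (Lemma 1). It gives one client complete control under the order-optimal aggregators of [1], at all sufficiently large batch sizes (Theorem 1).

- The takeover extends to every similarity-equivariant aggregator (Theorem 2). It also occurs when $\Gamma=0$, where label noise suffices even against momentum (Theorem 3). Coordinate-wise rules suffer unbounded error as well (Proposition 1).

- We prove a matching lower bound on the takeover time (Theorem 4) and find the order of the weight decay that stops the loop (Theorem 5). For two-layer linear networks, this yields an $\mathcal O(\kappa\Gamma)$ stationarity guarantee from every initialization, with no Jacobian, smoothness or Polyak–Łojasiewicz (PL) assumption (Corollary 2).

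### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\|\cdot\|_*$ for the nuclear norm. For functions of the covariate $X$, we set $\langle g,h\rangle_X:=\mathbb E\langle g(X),h(X)\rangle$, with norm $\|\cdot\|_X$. The first-layer block of a parameter or gradient $g$ is $[g]_1$. Asymptotic notation hides constants that depend on the initial network.

## 2 Problem Formulation

We use the nonlinear regression model of [22], with a neural network as the predictor.

**Clients and adversaries.** At most $f$ of the $n$ clients are adversarial, where $1\le f<n/2$. They see the honest messages and may send any vectors. The other clients form the set $\mathcal H$. We put $m:=n-f$. Except in Theorem 2, $|\mathcal H|=m$.

**Data and losses.** In each round, client $i\in\mathcal H$ draws $\tau$ fresh samples of $Y=h_i(X)+V$. All clients share the law of $X$, with $\|X\|\le R$. Given $X$, the noise $V$ is centered and $\sigma^2$-sub-Gaussian. We denote the batch and population squared losses by $\hat L_i^{(t)}$ and $L_i$, and the honest averages of $L_i$ and $h_i$ by $L_{\mathcal H}$ and $\bar h$. Setting $\tau=\infty$ means that clients use population gradients. The model heterogeneity is
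$$
\Gamma:=\frac1{|\mathcal H|^2}\sum_{i,j\in\mathcal H}\|h_i-h_j\|_X^2=\frac{2}{|\mathcal H|}\sum_{i\in\mathcal H}\|h_i-\bar h\|_X^2 .
$$

**Networks.** For $\theta=(W_1,\dots,W_D)\in\mathbb R^p$, with depth $D\ge2$ and arbitrary widths, let
$$
h_\theta(x):=W_D\,\phi(W_{D-1}\cdots\phi(W_1x)),\qquad \phi(z):=\max\{z,\chi z\},\quad \chi\in[0,1].
$$
This covers ReLU, leaky ReLU and linear networks. Let $\Lambda_l$ be the diagonal matrix of slopes of $\phi$ at layer $l$, with slope $1$ at zero. Then
$$
h_\theta(x)=P_\theta(x)W_1x,\qquad P_\theta(x):=W_D\Lambda_{D-1}\cdots W_2\Lambda_1 .
$$
Gradients are computed by backpropagation, that is, with the $\Lambda_l$ held fixed. The first-layer gradient of one sample is $2P_\theta(X)^\top(h_\theta(X)-Y)X^\top$. In particular,
$$
\langle[\nabla L_i(\theta)]_1,W_1\rangle=2\langle h_\theta-h_i,h_\theta\rangle_X. \tag{1}
$$

### 2.1 Adversarially Robust FL

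**Definition 1** ([1]). A rule $\mathsf F$ is *$(f,\kappa)$-robust* if, for all inputs and all $S\subset[n]$ of size $m$,
$$
\|\mathsf F(a_1,\dots,a_n)-\bar a_S\|^2\le\frac{\kappa}{m}\sum_{i\in S}\|a_i-\bar a_S\|^2,
$$
where $\bar a_S$ is the mean of the inputs in $S$.

Every such rule has $\kappa\ge\kappa_\star:=f/(n-2f)$ [1]. *Nearest neighbor mixing* (NNM) replaces each input by the mean of the $m$ inputs closest to it, itself included. Followed by a standard robust rule, it achieves $\kappa=\mathcal O(\kappa_\star)$ when $f/n$ is bounded away from $1/2$ [1]. *Minimum diameter averaging* (MDA) returns the mean of a set of $m$ inputs of smallest diameter.

With weight decay $\lambda\ge0$ and momentum $\beta\in[0,1)$, the algorithm is
$$
\begin{aligned}
a_i^{(t)}&=\beta a_i^{(t-1)}+(1-\beta)\nabla\hat L_i^{(t)}(\theta^{(t)}),\qquad a_i^{(-1)}=0,\quad i\in\mathcal H,\\
\theta^{(t+1)}&=\theta^{(t)}-\eta\big(\mathsf F(a_1^{(t)},\dots,a_n^{(t)})+\lambda\theta^{(t)}\big).
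\end{aligned}
$$
The update of [22] is the case $\beta=\lambda=0$. We take $\beta=0$ except in Theorem 3.

### 2.2 The Role of Rescaling

The population gradient heterogeneity is
$$
G(\theta):=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla L_i(\theta)-\nabla L_{\mathcal H}(\theta)\|^2 .
$$
We write $G_T$ and $Q_T$ for the averages of $G(\theta^{(t)})$ and $\|\nabla L_{\mathcal H}(\theta^{(t)})\|^2$ over $0\le t<T$.

For $c\ge1$, let $S_c\theta:=(c^{1-D}W_1,cW_2,\dots,cW_D)$. This well-known symmetry [12, 18] multiplies the pre-activations of layer $l$ by $c^{l-D}$, so it preserves every $\Lambda_l$. Hence, on every batch,
$$
h_{S_c\theta}=h_\theta,\qquad \nabla\hat L_i^{(t)}(S_c\theta)=S_c^{-1}\nabla\hat L_i^{(t)}(\theta). \tag{2}
$$
For $c,c'\ge1$, the definition also gives
$$
c^{D-1}\|[g]_1\|\le\|S_c^{-1}g\|\le c^{D-1}\|g\|, \tag{3}
$$
$$
\|S_c\theta\|\le c\|\theta\|,\qquad\|S_{c'}\theta-S_c\theta\|\le(D-1)|c'-c|\,\|\theta\|. \tag{4}
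$$
Thus first-layer gradient differences grow like $c^{D-1}$, while the parameter grows only like $c$.

## 3 Takeover of Deep Networks

In this section, $h:=h_{\theta^{(0)}}$ satisfies $\|h\|_X>0$, and $N:=\|\theta^{(0)}\|$. We say that the adversary **installs** $\theta^\dagger$ at round $T$ if it can ensure that $h_{\theta^{(t)}}=h$ for all $t<T$ and $h_{\theta^{(T)}}=h_{\theta^\dagger}$, on all inputs.

Let $\mathcal E$ be the subspace of parameters in which a given, possibly empty, set of columns of $W_1$ vanishes. We assume that $\theta^{(0)}\in\mathcal E$.

**Definition 2.** The adversary has *reach* $\rho>0$ on $\mathcal E$ if, whenever $\theta^{(t)}=S_c\theta^{(0)}$ with $c\ge1$, it can make the aggregate equal to any $y\in\mathcal E$ with $\|y\|=\rho c^{D-1}$.

**Lemma 1 (Runaway Heterogeneity).** *Suppose that the adversary has reach $\rho$ on $\mathcal E$ and that $\lambda\le\rho/(2N)$. Let $\alpha:=\eta\rho/(2(D-1)N)$.*

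*(a) It can maintain $\theta^{(t)}=S_{c_t}\theta^{(0)}$ with $c_0=1$ and $c_{t+1}\ge c_t+\alpha c_t^{D-1}$.*

*(b) If $D\ge3$, it installs any $\theta^\dagger\in\mathcal E$ at any round*
$$
T\ge\frac{4(D-1)N}{\eta\rho}+2+\log_2\log_2\Big(2+\frac{\|\theta^\dagger\|}{N}\Big). \tag{5}
$$
*With step-sizes $\eta_t>0$ such that $\sum_t\eta_t=\infty$, it does so at some finite round.*

*(c) If $D=2$, it installs any $(W_1^\dagger,W_2^{(0)})\in\mathcal E$ at any round $T\geq 1$ such that $(1+\alpha)^{2(T-1)}\ge\|W_1^\dagger-W_1^{(0)}\|/(\alpha N)$.*

**Proof sketch.** By (4), an influence of order $c^{D-1}$ raises $c$ at a rate of order $c^{D-1}$. For $D\ge3$, the corresponding differential equation blows up in finite time. Once $\eta\rho c^{D-1}$ exceeds a multiple of $cN+\|\theta^\dagger\|$, the target is one step away. Appendix B.1 gives the full proof.

It remains to show that standard aggregators give the adversary a positive reach.

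### 3.1 Nearest Neighbor Mixing

**Theorem 1 (Takeover).** *Let $\mathsf F$ be MDA, or NNM followed by any robust rule. Fix $\Gamma>0$. Let $n-2f$ honest clients have ground truth $h$ and let the other $f$ have ground truth $(1+\zeta)h$, with $\zeta>0$ chosen so that the model heterogeneity is $\Gamma$.*

*There is a constant $C$, independent of $T,\delta,\eta,\lambda$, with the following property. If $\delta\in(0,1)$ and $\tau\ge C\log(2T/\delta)$, then with probability at least $1-\delta$ the adversary has reach*
$$
\rho=\frac{\|h\|_X}{4\|W_1^{(0)}\|}\sqrt{2\kappa_\star\Gamma}
$$
*on $\mathbb R^p$ in the first $T$ rounds. If $\tau=\infty$, this holds surely in all rounds. In particular, if $D\ge3$ and $\lambda\le\rho/(2N)$, the adversary installs at round $T$ any $\theta^\dagger\in\mathbb R^p$ satisfying (5).*

*Proof.* See Appendix B.2.

**Discussion of Theorem 1.** The theorem allows $f=1$, any $n$ and any $\eta$. Both ground truths are networks of the given architecture, and the initial excess loss is only $\kappa_\star\Gamma/2$. Before round $T$, no test on the predictions can detect the attack. The norm of the target may be doubly exponential in $T$, so even the time-averaged prediction error is unbounded.

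The damage can also be permanent. When $D\ge3$ and $W_1=W_2=0$, all honest gradients vanish, so a robust rule returns zero. Once the adversary has moved the iterate to such a point, the network predicts zero forever.

The initialization need not be a trained network.

**Corollary 1 (Other Initializations).** *Consider the data and aggregator of Theorem 1, with $D\ge3$, $\tau=\infty$ and $\lambda=0$. Start from any point from which gradient descent on $\|h_\theta-h\|_X^2$, with step-size $\eta$, converges to a point of zero loss. Then the adversary can reach any target network in finitely many rounds.*

### 3.2 Equivariant Aggregators

We call $\mathsf F$ *equivariant* if it commutes with translations, orthogonal maps and positive scalings applied to all its inputs. Examples are Krum, Multi-Krum, MDA, the geometric median, and their compositions with NNM. Here ties are broken by client index, and a non-unique median is taken to be the midpoint.

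**Theorem 2 (Every Equivariant Rule).** *Let $\mathsf F$ be equivariant, $\tau=\infty$ and $k:=\lceil n/f\rceil$. Suppose that $X=(X',Z)$, where $Z$ is uniform on $\{\pm1\}^{k-1}$ and independent of $X'$. Let $\mathcal E$ consist of the parameters with zero weights on $Z$, and let $\mu$ be the largest eigenvalue of $\mathbb E[P_{\theta^{(0)}}(X)^\top P_{\theta^{(0)}}(X)]$.*

*For every $\Gamma>0$, there are a set of at most $f$ adversarial clients and honest regression functions of heterogeneity $\Gamma$ for which the adversary has reach*
$$
\rho\ge\sqrt{2\mu\Gamma}/k>0
$$
*on $\mathcal E$. These regression functions are networks of the given architecture if the network is linear. The same is true for small $\Gamma$ if the initial pre-activations are bounded away from zero.*

*Proof.* See Appendix B.3.

**Discussion of Theorem 2.** The adversary completes the honest gradients to a regular simplex. An equivariant rule must weight the vertices of every such simplex in the same way, wherever the last vertex points. By Lemma 1, when $D\ge3$ and $\lambda\le\rho/(2N)$, any network that ignores $Z$ can then be installed. A better distance-based selection or weighting rule therefore cannot remove the problem.

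### 3.3 Homogeneous Clients and Momentum

Label noise can play the role of model heterogeneity.

**Theorem 3 (Takeover with $\Gamma=0$).** *Let $\mathsf F$ be the geometric median, $D\ge3$, $\lambda=0$, $\beta\in[0,1)$, $\tau<\infty$ and $f\ge4\sqrt m$. Suppose that $h_i=h$ for all honest clients, that $V\sim\mathcal N(0,\sigma^2I)$ is independent of $X$ with $\sigma>0$, and that $\|P_{\theta^{(0)}}(X)\|\,\|X\|\ge\underline J>0$ almost surely. Set*
$$
\rho:=\frac{f\sigma\underline J}{40\,m\log(em/f)}\sqrt{\frac{1-\beta}{\tau}} .
$$
*For every $\theta^\dagger\in\mathbb R^p$ and every*
$$
T\ge\frac{2(D-1)N}{\eta\rho}+\frac{2}{1-\beta}\Big(2+\log_2\Big(1+\frac{N+\|\theta^\dagger\|}{\eta\rho}\Big)\Big),
$$
*the adversary installs $\theta^\dagger$ at round $T$ with probability at least $1-Te^{-f^2/(20m)}$.*

*Proof.* See Appendix B.4.

**Discussion of Theorem 3.** Fix $f/n$ and consider horizons that are subexponential in $n$, so that the failure probability is negligible. For fixed $\eta$ and $\beta$, the takeover needs $\mathcal O(\sqrt\tau)$ rounds. Safety for $T$ rounds therefore requires $\tau=\Omega(T^2)$, whereas the burn-in of [22] grows like $\log T$.

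Under global smoothness and variance bounds, the choice $\eta\asymp1-\beta\asymp T^{-1/2}$ gives vanishing error on homogeneous data [14, 15]. With the same choice, the takeover above needs only $\mathcal O(T^{3/4})$ rounds.

### 3.4 Coordinate-wise Aggregators

Coordinate-wise rules do not let the adversary transfer influence between layers. This slows the loop without stopping it.

**Proposition 1.** *Let $\mathsf F$ be the coordinate-wise median or trimmed mean, with $m$ even, $\tau=\infty$ and $\lambda=0$. Let half of the honest clients have ground truth $(1+\zeta)h$ and half $(1-\zeta)h$, where $\zeta>0$. Suppose that $\nabla_\theta\|h_\theta\|_X^2$ at $\theta^{(0)}$ is nonzero in every coordinate in which $\theta^{(0)}$ is nonzero. Then there is $\nu>0$ such that, at any round $T\geq1$, the adversary installs a network $Mh$ with*
$$
M\ge1+\eta\nu\Big(1+\frac{2\eta\nu(T-1)}{D-1}\Big)^{D-1}.
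$$

*Proof.* See Appendix B.5.

## 4 Safe Horizon and Weight Decay

We now bound what any adversary can do. In this section, $\mathsf F$ is any $(f,\kappa)$-robust rule, $\tau=\infty$, $\mathbb E[XX^\top]=I$ and $\Gamma>0$.

**Lemma 2 (Gradient Heterogeneity).** *For every $\theta$, we have $G(\theta)\le2\Gamma\|\theta\|^{2D-2}$.*

*Suppose further that the network is linear with $D=2$, that $\bar h(x)=\bar\Theta x$, and that $\lambda>0$. Let $\Phi(\theta):=\|W_2W_1-\bar\Theta\|^2+\frac\lambda2\|\theta\|^2$. Then, for every $\theta$,*
$$
\|\theta\|^2\le2\|\bar\Theta\|_*+\frac{\|\nabla\Phi(\theta)\|^2}{\lambda^2},
\qquad\text{and so}\qquad
G(\theta)\le\underbrace{4\Gamma\|\bar\Theta\|_*}_{G^2}+\underbrace{\frac{2\Gamma}{\lambda^2}}_{B^2}\|\nabla\Phi(\theta)\|^2. \tag{6}
$$

*Proof.* See Appendix C.1.

**Discussion of Lemma 2.** Inequality (6) is a $(G,B)$-dissimilarity bound for the regularized loss. For linear regression, [22] obtains $B^2=\mathcal O(1/\tau)$. When the same model is written as a product of two matrices, we obtain $B^2=2\Gamma/\lambda^2$ with infinite batches. The condition $\kappa B^2<1$ of [2] then reads $\lambda>\sqrt{2\kappa\Gamma}$.

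**Theorem 4 (Safe Horizon).** *Let $\lambda=0$. Suppose that, on the ball of radius $4r$ around $\theta^{(0)}$, the map $\nabla L_{\mathcal H}$ is the gradient of $L_{\mathcal H}$ and is $L'$-Lipschitz. Let $\eta\le1/L'$ and $\eta\|\nabla L_{\mathcal H}(\theta^{(0)})\|\le r$. Set*
$$
\varepsilon:=\sqrt{2\kappa\Gamma}\,(\|\theta^{(0)}\|+4r)^{D-1},\qquad \Delta L^{(0)}:=L_{\mathcal H}(\theta^{(0)})-\inf L_{\mathcal H}.
$$
*If $\sqrt{2\eta T\Delta L^{(0)}}+2\eta T\varepsilon\le r$, then against every adversary,*
$$
\max_{t\le T}\|\theta^{(t)}-\theta^{(0)}\|\le r,\qquad Q_T\le\frac{2\Delta L^{(0)}}{\eta T}+\varepsilon^2 .
$$

*Proof.* See Appendix C.2.

**Discussion of Theorem 4.** In the instance of Theorem 1, $\Delta L^{(0)}=\kappa_\star\Gamma/2$. For small $\Gamma$, we may therefore take $T=\lfloor r/(4\eta\varepsilon)\rfloor$. Suppose that $D\geq3$ and $\kappa=\mathcal O(\kappa_\star)$, and fix a target function that no parameter within distance $r$ of $\theta^{(0)}$ represents. The fastest takeover then lasts $\Theta(1/(\eta\sqrt{\kappa\Gamma}))$ rounds.

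**Theorem 5 (Confinement).** *Fix any $\theta^{(0)}$, and suppose that one of the following holds.*

*(a) $D=2$ and $\lambda>\sqrt{2\kappa\Gamma}$.*

*(b) The network is linear and $\lambda>C_0\sqrt{2\kappa\Gamma}$, for a constant $C_0$ that depends only on $\theta^{(0)}$ and an upper bound on $\|\bar h\|_X$.*

*Then there are $r,\eta_0>0$ such that, for all $\eta\le\eta_0$, all adversaries and all $t$, we have $\|\theta^{(t)}\|\le r$ and $G(\theta^{(t)})\le2\Gamma r^{2D-2}$.*

*Proof.* See Appendix C.3.

**Discussion of Theorem 5.** For the rules of Theorem 1 with $\kappa=\mathcal O(\kappa_\star)$, both conditions are tight in order, because the attack succeeds whenever $\lambda\le\rho/(2N)\asymp\sqrt{\kappa_\star\Gamma}$. For a two-layer linear network with balanced rank-one factors, $\rho/(2N)=\sqrt{\kappa_\star\Gamma}/8$. The critical weight decay then lies in
$$
\big[\sqrt{\kappa_\star\Gamma}/8,\ \sqrt{2\kappa\Gamma}\,\big].
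$$
For $D\ge3$, the dependence of $C_0$ on the initialization is unavoidable. Replacing $\theta^{(0)}$ by $S_b\theta^{(0)}$ multiplies $\rho/(2N)$ by at least $b^{D-2}$, so no fixed $\lambda$ protects every initialization.

**Corollary 2 (Convergence Bound).** *In the two-layer linear setting of Lemma 2, let $\lambda=2\sqrt{\kappa\Gamma}$. For every $\theta^{(0)}$ there is $\eta_0>0$ such that, for all $\eta\le\eta_0$, all adversaries and all $T$,*
$$
G_T\le8\Gamma\|\bar\Theta\|_*+\frac{2\Phi(\theta^{(0)})}{\kappa\eta T},\qquad
Q_T\le48\kappa\Gamma\|\bar\Theta\|_*+\frac{16\Phi(\theta^{(0)})}{\eta T}.
$$

**Key Takeaway.** Our results do not contradict [22], whose global assumptions these networks violate. They show that a local Jacobian bound supports such a guarantee only for about $1/(\eta\sqrt{\kappa\Gamma})$ rounds. Beyond that horizon, the algorithm has to enforce the bound, and more samples cannot do this.

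## 5 Related Work

**Gradient dissimilarity.** Tight error floors are known under fixed dissimilarity constants [2, 16, 20], and [9] relaxes the smoothness assumption. Unbounded error appears in [2] when $f/n\ge1/(2+B^2)$, for quadratics whose curvature differs across clients. That obstruction applies to every algorithm. Ours is created by the training dynamics, and it occurs with a common covariate law, one adversary and arbitrarily small $\Gamma$. The closest work is [22], whose dependence on $\bar J^2\Gamma$ prompted our question.

**Attacks on aggregation.** One client can dictate the output of a linear rule [8], which underlies model replacement attacks [5]. The attacks of [6, 11] on robust rules hide a bias within the existing spread of the honest updates. We use such a bias to enlarge the spread itself, and so obtain exact model replacement against robust rules. Boudou et al. [10] show that non-affine aggregation destroys monotonicity for convex losses, which is a different source of instability.

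**Symmetry and balancedness.** Rescaling is known to change gradients and sharpness [12, 18]. Gradient flow conserves the imbalance between layers [4, 13], and weight decay contracts it [17]. The proof of Theorem 5(b) uses both facts. The nuclear norm in (6) reflects its variational form [21]. Additive disturbances of linear network training are studied in [19], and malicious initializations in [7]. In our setting the initialization is benign, and the adversary determines the size of the disturbance it is allowed. We are not aware of an earlier analysis of this feedback.

## 6 Conclusions and Future Work

For neural networks, the adversary can increase the heterogeneity of the honest gradients. From depth three on, this turns a small aggregation bias into control of the model. We determined the time this takes and, for two-layer and linear networks, the order of the weight decay that prevents it.

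Our attacks use an adversary that sees the honest messages. They do not cover servers that project, rebalance the layers, or clip adaptively [3]. Our positive results assume population gradients. For ReLU networks of depth at least three, we show that weight decay of order $\sqrt{\kappa\Gamma}$ is necessary, and leave open whether it is sufficient.

## A Appendix Roadmap

Appendix B constructs the attacks of Section 3, and Appendix C proves the guarantees of Section 4. We use two standard concentration inequalities.

- The mean of $\tau$ independent centered vectors in $\mathbb R^p$ with sub-Gaussian norm at most $K$ has norm at most $C_1K\sqrt{(p+\log(1/\delta))/\tau}$ with probability at least $1-\delta$, where $C_1$ is universal. A proof is given in the appendix of [22].

- By McDiarmid's inequality, a function of $m$ independent variables that changes by at most $2$ in each variable exceeds its mean by $s$ or more with probability at most $e^{-s^2/(2m)}$.

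## B Takeover of Deep Networks

### B.1 Proof of Lemma 1

Let the current iterate be $\theta=S_c\theta^{(0)}$. The adversary can choose the next iterate anywhere on the sphere in $\mathcal E$ with center $(1-\eta\lambda)\theta$ and radius $\eta\rho c^{D-1}$. By (4), $\eta\lambda\|\theta\|\le\eta\rho c^{D-1}/2$. Hence every $\vartheta\in\mathcal E$ with
$$
\|\vartheta-\theta\|\le\tfrac12\eta\rho c^{D-1}=(D-1)N\alpha c^{D-1} \tag{7}
$$
lies on or inside this sphere.

If the last layer of $\vartheta$ is nonzero, the curve $b\mapsto S_b\vartheta$ for $b\ge1$ is continuous, unbounded and contained in $\mathcal E$. It therefore meets the sphere. So under (7), the adversary can move to $S_b\vartheta$ for some $b\ge1$, and this point represents the same function as $\vartheta$.

**(a)** Take $\vartheta=S_{c+\alpha c^{D-1}}\theta^{(0)}$. It satisfies (7) by (4), and its last layer is nonzero because $h\ne0$.

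**(b)** Let $u_t:=\alpha c_t$, so that $u_{t+1}\ge u_t+u_t^2$. While $u_t\le1$,
$$
\frac1{u_t}-\frac1{u_{t+1}}\ge\frac1{1+u_t}\ge\frac12 .
$$
Let $t_0:=\lfloor2/\alpha\rfloor$. If $u_{t_0}<1$, summing gives $1/u_{t_0}\le1/\alpha-t_0/2<1/2$, a contradiction. Thus $u_{t_0}\ge1$, and $u_{t_0+1+j}\ge2^{2^j}$ for all $j\ge0$.

Condition (5) now gives $u_{T-1}\ge2+\|\theta^\dagger\|/N$. Take $\vartheta=\theta^\dagger$ if its last layer is nonzero. Otherwise take $\vartheta=(0,\dots,0,W_D^{(0)})$, which also represents the zero function. In both cases $1+\|\vartheta\|/N\le u_{T-1}$. With $c=c_{T-1}$,
$$
\|\vartheta-\theta^{(T-1)}\|\le cN(1+\|\vartheta\|/N)\le N\alpha c^2,
$$
which implies (7).

For varying step-sizes, define $\alpha_t$ from $\eta_t$. Then $1/c_t-1/c_{t+1}\ge\alpha_t/(1+\alpha_tc_t)$, and the left-hand sides sum to at most $1$. Since $\sum_t\alpha_t=\infty$, the sequence $\alpha_tc_t$ is unbounded. The same final step is therefore eventually possible.

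**(c)** Here $c:=c_{T-1}\ge(1+\alpha)^{T-1}$. The point $\vartheta=S_c(W_1^\dagger,W_2^{(0)})$ is at distance $\|W_1^\dagger-W_1^{(0)}\|/c\le N\alpha c$ from $\theta^{(T-1)}$, so (7) holds. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

Let $\mathcal H_0$ be the $m-f$ clients with ground truth $h$, and let $\mathcal H_1$ be the other $f$ honest clients. Set $\gamma:=2\zeta\|h\|_X^2/\|W_1^{(0)}\|$. Since $\Gamma=2f(m-f)\zeta^2\|h\|_X^2/m^2$, the claimed reach equals $\rho=f\gamma/(4m)$.

At $\theta^{(0)}$, the population gradients of $\mathcal H_0$ vanish. By (1) and Cauchy–Schwarz, those of $\mathcal H_1$ have first-layer norm at least $\gamma$.

The per-sample gradients at $\theta^{(0)}$ are sub-Gaussian, because $X$ is bounded and $V$ is conditionally sub-Gaussian. For $C$ large enough, a union bound shows that with probability at least $1-\delta$,
$$
\|\nabla\hat L_i^{(t)}(\theta^{(0)})-\nabla L_i(\theta^{(0)})\|\le\frac{f\gamma}{20m}\qquad\text{for all }i\in\mathcal H,\ t<T.
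$$
We work on this event. Let $\theta^{(t)}=S_c\theta^{(0)}$ and $\gamma_c:=c^{D-1}\gamma$. By (2) and (3),
$$
\|a_i\|\le\frac{f\gamma_c}{20m}\quad(i\in\mathcal H_0),\qquad\|a_i\|\ge0.95\,\gamma_c\quad(i\in\mathcal H_1).
$$
Given $y$ with $\|y\|\le\rho c^{D-1}$, all adversarial clients send
$$
z:=\frac1f\Big(my-\sum_{i\in\mathcal H_0}a_i\Big),\qquad\|z\|\le\frac{\gamma_c}4+\frac{\gamma_c}{20}=0.3\,\gamma_c .
$$
Together with $\mathcal H_0$, they form a cluster of exactly $m$ inputs with mean $y$. The cluster has diameter at most $0.6\gamma_c$. Its distance to every other input is at least $0.65\gamma_c$.

NNM therefore maps every member of the cluster to $y$. A robust rule that receives $m$ copies of $y$ returns $y$, by Definition 1. For MDA, any other set of $m$ inputs meets $\mathcal H_1$, and it also meets the cluster because $m>f$. Its diameter is thus larger, and MDA returns $y$ too. Lemma 1 completes the proof of Theorem 1. ∎

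For Corollary 1, the adversarial clients first copy the gradient of $\mathcal H_0$. The aggregator then has $m$ identical inputs and returns their value. The iterates follow gradient descent on $\|h_\theta-h\|_X^2$ and converge to a point $\theta^\circ$ of zero loss.

Along this trajectory, the gradient of $\mathcal H_0$ equals $(\theta^{(t)}-\theta^{(t+1)})/\eta$, which tends to zero. So does $y_t:=(\theta^{(t)}-\theta^\circ)/\eta$. For $i\in\mathcal H_1$, the right-hand side of (1) tends to $-2\zeta\|h\|_X^2$, so these gradients are eventually bounded away from zero. For large $t$, the cluster construction thus forces the aggregate $y_t$, and the next iterate is exactly $\theta^\circ$. Theorem 1 applies from there. ∎

### B.3 Proof of Theorem 2

**The rule on a simplex.** Partition the clients into $k\ge3$ nonempty groups of size at most $f$. Suppose that group $j$ sends $v_j$, where $v_1,\dots,v_k$ form a regular simplex. Reflection across their affine hull fixes the inputs, so it fixes the output. Hence
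$$
\mathsf F=\sum_jw_jv_j\qquad\text{with}\qquad\sum_jw_j=1 .
$$
Any two labeled regular simplices are related by a similarity, so the weights do not depend on the simplex. Label the groups so that $w_k\ge1/k$, and let group $k$ be adversarial.

Let $e_1,\dots,e_{k-1}$ be the standard basis of $\mathbb R^{k-1}$, with mean $\bar e$. Define
$$
\pi:=\sum_{j<k}w_je_j+w_k\bar e,\qquad s_j:=e_j-\pi,\qquad\bar s:=\bar e-\pi .
$$
Then $\sum_{j<k}w_js_j+w_k\bar s=0$. Also, $\|s_i-s_j\|^2=2$ for $i\ne j$, and $\|s_j-\bar s\|^2=\frac{k-2}{k-1}$.

**The honest clients.** Write $P:=P_{\theta^{(0)}}(X)$, which depends only on $X'$. Since $\|h\|_X>0$, we have $\mu>0$. Let $u$ be a unit eigenvector of $\mathbb E[P^\top P]$ for $\mu$. Give group $j<k$ the regression function
$$
h_j(X):=h(X)-\zeta\,\langle s_j,Z\rangle\,Pu .
$$
Distinct groups are at squared distance $2\zeta^2\mu$. We can thus choose $\zeta>0$ so that the model heterogeneity equals $\Gamma$, and then $\Gamma\le2\zeta^2\mu$.

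Let $\iota(s)$ be the parameter whose weights on $Z$ are $us^\top$ and whose other weights vanish. The map $\iota$ is a linear isometry with range orthogonal to $\mathcal E$. We have $h_j=h_{\theta^{(0)}-\zeta\iota(s_j)}$ whenever this perturbation changes no slope $\Lambda_l$. This proves the claims about realizability.

At $\theta^{(0)}$, all hidden activations and slopes depend only on $X'$. Since $\mathbb EZ=0$, every gradient entry other than the weights on $Z$ has mean zero. Using $\mathbb E[ZZ^\top]=I$ for the remaining entries, and then (2), we get
$$
\nabla L_j(S_c\theta^{(0)})=2\zeta\mu c^{D-1}\iota(s_j).
$$

**The attack.** For a unit vector $\xi\in\mathcal E$, the adversarial group sends
$$
2\zeta\mu c^{D-1}\Big(\iota(\bar s)+\sqrt{\tfrac{k}{k-1}}\;\xi\Big).
$$
Because $\frac{k-2}{k-1}+\frac k{k-1}=2$, the $k$ vectors form a regular simplex. The aggregate is therefore $\rho c^{D-1}\xi$, where
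$$
\rho=2\zeta\mu w_k\sqrt{\tfrac k{k-1}}\ge\frac{2\zeta\mu}k\ge\frac{\sqrt{2\mu\Gamma}}k .\qquad∎
$$

### B.4 Proof of Theorem 3

**Lemma 3.** *Let $a_1,\dots,a_m$ be independent. Suppose that each is a mixture of centered Gaussian vectors whose covariances have trace at least $v^2>0$. Let $f\ge4\sqrt m$ and $\ell:=\log(em/f)$, and fix $y$ with $\|y\|\le fv/(40m\ell)$. With probability at least $1-e^{-f^2/(20m)}$, the point $y$ is the unique geometric median of $a_1,\dots,a_m$ and $f$ copies of $y$.*

*Proof.* A centered Gaussian vector with covariance eigenvalues $\mu_j$ satisfies
$$
\mathbb Ee^{-s\|a\|^2}=\prod_j(1+2s\mu_j)^{-1/2}\le(1+2sv^2)^{-1/2}.
$$
Markov's inequality with $s=1/(2r^2)$ gives $\mathbb P(\|a_i\|\le r)\le2r/v$.

Let $U(x):=x/\|x\|$. The $a_i$ have no atoms, so $U(a_i)$ and $U(a_i-y)$ are defined almost surely. By symmetry, $\mathbb EU(a_i)=0$. Moreover, $\|U(a_i-y)-U(a_i)\|\le2\min\{1,\|y\|/\|a_i\|\}$. With $w:=f/(20m\ell)\ge2\|y\|/v$, we obtain
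$$
\|\mathbb EU(a_i-y)\|\le2\int_0^1\min\{1,w/s\}\,ds=2w\log(e/w)\le0.4\,f/m .
$$
The last step uses $\log(e/w)=\ell+\log20+\log\ell\le4\ell$, which holds because $\ell\ge1$.

Let $\Sigma:=\sum_iU(a_i-y)$. By independence, $\mathbb E\|\Sigma\|\le0.4f+\sqrt m\le0.65f$. McDiarmid's inequality gives $\|\Sigma\|<f$ with the stated probability. On this event, convexity shows that for every $x\ne y$,
$$
f\|x-y\|+\sum_i\|a_i-x\|\ge f\|x-y\|-\langle\Sigma,x-y\rangle+\sum_i\|a_i-y\|>\sum_i\|a_i-y\| .\qquad∎
$$

**The schedule.** Let
$$
K:=\Big\lceil\frac1{1-\beta}\Big\rceil,\qquad j_\star:=\Big\lceil\log_2\Big(1+\frac{N+\|\theta^\dagger\|}{\eta\rho}\Big)\Big\rceil .
$$
The adversary fixes a deterministic path $S_{c_t}\theta^{(0)}$, divided into stages $j=0,\dots,j_\star$.

- Stage $j$ begins at $c=2^j$ with $K-1$ rounds whose desired aggregate is zero.
- If $j<j_\star$, it then raises $c$ to $2^{j+1}$ in $\lceil(D-1)N/(2^j\eta\rho)\rceil$ equal increments.
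- If $j=j_\star$, it then moves to $\theta^\dagger$ in one round.

By (4) and the choice of $j_\star$, every desired aggregate in stage $j$ has norm at most $4^j\rho$. The schedule takes at most $2(D-1)N/(\eta\rho)+K(j_\star+1)\le T$ rounds. We pad it to length $T$ with initial rounds of zero aggregate.

**Following the schedule.** In each round, all adversarial clients send the desired aggregate. As long as the path has been followed, (2) shows that the honest messages equal
$$
\tilde a_i^{(t)}:=(1-\beta)\sum_{s\le t}\beta^{t-s}S_{c_s}^{-1}\nabla\hat L_i^{(s)}(\theta^{(0)}).
$$
These vectors are defined whether or not the attack succeeds, and they are independent across $i$. Given the covariates, they are centered Gaussian.

The first-layer block of $\nabla\hat L_i^{(s)}(\theta^{(0)})$ is $-\frac2\tau\sum_{k}P_{\theta^{(0)}}(X_k)^\top V_kX_k^\top$. Its conditional second moment is at least $4\sigma^2\underline J^2/\tau$. In particular, Lemma 3 applies with $y=0$ in every waiting round.

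In a moving round of stage $j$, we have $c_s\ge2^j$ for $t-K<s\le t$. Since $D\ge3$ and $\beta^{2K}\le e^{-2}$, the conditional second moment of $\tilde a_i^{(t)}$ is at least
$$
(1-\beta)^2\,\frac{1-\beta^{2K}}{1-\beta^2}\,16^j\,\frac{4\sigma^2\underline J^2}\tau\ge\frac{(1-\beta)16^j\sigma^2\underline J^2}{\tau}.
$$
Lemma 3 thus applies to any fixed $y$ with $\|y\|\le4^j\rho$. A union bound over the $T$ rounds and induction on $t$ complete the proof. ∎

### B.5 Proof of Proposition 1

First consider scalar inputs, with $m/2$ honest values at each of $\pm1$ and all adversarial values at $z\in[-1,1]$. Both rules return a continuous odd function of $z$. At $z=1$, the median is $1$, and the mean after trimming $f$ values per side is $\min\{1,f/(m-f)\}$. So every output in $[-f/m,f/m]$ can be forced.

At $S_c\theta^{(0)}$, the honest gradients are $\pm S_c^{-1}g$, where $g:=\zeta\nabla_\theta\|h_\theta\|_X^2$ is evaluated at $\theta^{(0)}$. Let $\nu:=(f/m)\min_j|g_j|/|\theta_j^{(0)}|>0$, with the minimum over the nonzero coordinates of $\theta^{(0)}$. Working coordinate by coordinate, the adversary can add
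$$
(s_1W_1^{(0)},s_2W_2^{(0)},\dots,s_2W_D^{(0)})
$$
to the iterate, for any $|s_1|\le\eta\nu c^{D-1}$ and $|s_2|\le\eta\nu/c$.

This permits the move from $c$ to $c':=c+\eta\nu/((D-1)c)$, because $|c'^{\,1-D}-c^{1-D}|\le(D-1)(c'-c)=\eta\nu/c$. Hence $c_t^2\ge1+2\eta\nu t/(D-1)$. In the last round, the choice $s_1=\eta\nu c^{D-1}$ and $s_2=0$ multiplies the network by $1+\eta\nu c^{2D-2}$. ∎

## C Safe Horizon and Weight Decay

### C.1 Proof of Lemma 2

For $v=(V_1,\dots,V_D)$, let $J[v](x)$ be the sum over $l$ of the product $W_D\Lambda_{D-1}\cdots\Lambda_1W_1x$ with $W_l$ replaced by $V_l$. Then $\langle\nabla L_i(\theta),v\rangle=2\langle h_\theta-h_i,J[v]\rangle_X$. The slopes lie in $[0,1]$ and $X$ is isotropic, so
$$
\|J[v]\|_X\le\sum_l\|V_l\|\prod_{k\ne l}\|W_k\|\le\|v\|\,\|\theta\|^{D-1}.
$$
Therefore $\|\nabla L_i-\nabla L_{\mathcal H}\|\le2\|\theta\|^{D-1}\|h_i-\bar h\|_X$. Squaring and averaging proves the first claim.

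We record two consequences. Let $\epsilon_0:=\sqrt{2\kappa\Gamma}$, and let $e:=\mathsf F-\nabla L_{\mathcal H}(\theta)$ be the aggregation error. Definition 1 and the identity $J[\theta]=Dh_\theta$ give
$$
\|e\|\le\epsilon_0\|\theta\|^{D-1},\qquad\langle\nabla L_{\mathcal H}(\theta),\theta\rangle=2D\langle h_\theta-\bar h,h_\theta\rangle_X. \tag{8}
$$

For the second claim, let $A:=2(W_2W_1-\bar\Theta)$, so that $\nabla L_{\mathcal H}=(W_2^\top A,\,AW_1^\top)$. Take a singular value decomposition $A=\sum_jr_ju_jv_j^\top$ and set $t_j:=u_j^\top W_2W_1v_j$. Then
$$
\|\nabla L_{\mathcal H}\|^2=\sum_jr_j^2\big(\|W_2^\top u_j\|^2+\|W_1v_j\|^2\big)\ge2\sum_jr_j^2|t_j|,\qquad\langle\nabla L_{\mathcal H},\theta\rangle=2\sum_jr_jt_j .
$$
We expand $\|\nabla\Phi\|^2=\|\nabla L_{\mathcal H}+\lambda\theta\|^2$ and use $2r^2-4\lambda r\ge-2\lambda^2$ to obtain
$$
\|\nabla\Phi\|^2-\lambda^2\|\theta\|^2\ge\sum_j\big(2r_j^2|t_j|+4\lambda r_jt_j\big)\ge-2\lambda^2\sum_j\max\{-t_j,0\}.
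$$
Finally, $t_j=r_j/2+u_j^\top\bar\Theta v_j$ with $r_j\geq0$. The last sum is thus at most $\sum_j|u_j^\top\bar\Theta v_j|\le\|\bar\Theta\|_*$, which proves (6). ∎

### C.2 Proof of Theorem 4

Suppose that $t<T$ and that $\theta^{(0)},\dots,\theta^{(t)}$ lie within distance $r$ of $\theta^{(0)}$. By (8), $\|e^{(s)}\|\le\varepsilon$ for $s\le t$. Each of these steps has length at most
$$
\eta\|\nabla L_{\mathcal H}(\theta^{(0)})\|+\eta L'r+\eta\varepsilon\le3r,
$$
so it stays in the ball of radius $4r$. Smoothness and $\eta\le1/L'$ then give
$$
L_{\mathcal H}(\theta^{(s+1)})\le L_{\mathcal H}(\theta^{(s)})-\frac\eta2\|\nabla L_{\mathcal H}(\theta^{(s)})\|^2+\frac\eta2\|e^{(s)}\|^2. \tag{9}
$$
Summing yields $\sum_{s\le t}\|\nabla L_{\mathcal H}(\theta^{(s)})\|^2\le2\Delta L^{(0)}/\eta+T\varepsilon^2$. By Cauchy–Schwarz,
$$
\|\theta^{(t+1)}-\theta^{(0)}\|\le\eta\sqrt{T\big(2\Delta L^{(0)}/\eta+T\varepsilon^2\big)}+\eta T\varepsilon\le\sqrt{2\eta T\Delta L^{(0)}}+2\eta T\varepsilon\le r .
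$$
Induction proves the first bound. The summed inequality at $t=T-1$ proves the second. ∎

### C.3 Proofs of Theorem 5 and Corollary 2

Write the update as $\theta^+=\theta-\eta d$, with $d:=\nabla L_{\mathcal H}(\theta)+\lambda\theta+e$. By (8), on any ball $\|\theta\|\le r$ we have $\|d\|\le M$, for a constant $M$ that does not depend on the adversary. We always take $\eta\le1/M$, so a step from $\|\theta\|\le r-1$ stays in the ball. On the shell $r-1\le\|\theta\|\le r$, we use
$$
\|\theta^+\|^2\le\|\theta\|^2-2\eta\langle d,\theta\rangle+\eta^2M^2. \tag{10}
$$

**(a)** By (8) and $4\langle h_\theta-\bar h,h_\theta\rangle_X\ge-\|\bar h\|_X^2$,
$$
\langle d,\theta\rangle\ge(\lambda-\epsilon_0)\|\theta\|^2-\|\bar h\|_X^2 .
$$
Choose $r\ge\|\theta^{(0)}\|+1$ so that the right-hand side is at least $1$ on the shell. For $\eta\le2/M^2$, inequality (10) shows that the ball is invariant.

**(b)** Let $\Xi_l(\theta):=W_{l+1}^\top W_{l+1}-W_lW_l^\top$ for $1\le l<D$, and let $K:=1+\max_l\|\Xi_l(\theta^{(0)})\|$. Let $H\ge\|\bar h\|_X$. We claim that there is $r\ge2+\|\theta^{(0)}\|$ such that
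$$
\max_l\|\Xi_l(\theta)\|\le K\ \text{ and }\ \|\theta\|\ge r-1\quad\Longrightarrow\quad\|W_D\cdots W_1\|\ge H. \tag{11}
$$
Otherwise, there are counterexamples whose norms tend to infinity. Normalizing them and passing to a limit gives a unit-norm parameter with all $\Xi_l=0$ and $W_D\cdots W_1=0$. The equations $\Xi_l=0$ imply that all layers have the same norm and, by induction, that
$$
(W_D\cdots W_1)(W_D\cdots W_1)^\top=(W_DW_D^\top)^D .
$$
So all layers vanish, a contradiction.

Set $C_0:=2r^D$, so that $\epsilon_0r^D<\lambda/2$. We show that the set
$$
\{\theta:\ \|\theta\|\le r,\ \max_l\|\Xi_l(\theta)\|\le K\}
$$
is invariant when $\eta\le\min\{1/M,\ \lambda/M^2,\ 1/(2\lambda)\}$.

On the shell, (11) gives $\|h_\theta\|_X\ge\|\bar h\|_X$, and hence $\langle h_\theta-\bar h,h_\theta\rangle_X\ge0$. By (8), $\langle d,\theta\rangle\ge\lambda-\epsilon_0r^D\ge\lambda/2$. By (10), the norm does not increase there.

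For linear networks, $W_{l+1}^\top\nabla_{W_{l+1}}L_{\mathcal H}=(\nabla_{W_l}L_{\mathcal H})W_l^\top$. The loss gradient therefore makes no first-order contribution to $\Xi_l(\theta^+)$. Weight decay contributes $-2\eta\lambda\Xi_l$, and the error contributes at most $2\eta\|\theta\|\|e\|\le\eta\lambda$ in norm. Since $K\ge1$,
$$
\|\Xi_l(\theta^+)\|\le(1-2\eta\lambda)K+\eta\lambda+\eta^2M^2\le K .
$$
In both cases, the bound on $G(\theta^{(t)})$ follows from Lemma 2. ∎

For Corollary 2, we have $\lambda^2=2\epsilon_0^2$, so part (a) confines the iterates to a ball. The polynomial $\Phi$ has a Lipschitz gradient on that ball. After decreasing $\eta_0$, inequality (9) holds with $\Phi$ in place of $L_{\mathcal H}$.

Let $\bar Q$ and $\bar N$ be the averages of $\|\nabla\Phi(\theta^{(t)})\|^2$ and $\|\theta^{(t)}\|^2$ over $t<T$. Summing (9) and using $\Phi\ge0$, (8) and (6), we get
$$
\bar Q\le\frac{2\Phi(\theta^{(0)})}{\eta T}+\epsilon_0^2\bar N,\qquad\bar N\le2\|\bar\Theta\|_*+\frac{\bar Q}{2\epsilon_0^2}.
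$$
Solving these inequalities yields
$$
\bar Q\le\frac{4\Phi(\theta^{(0)})}{\eta T}+4\epsilon_0^2\|\bar\Theta\|_*,\qquad\bar N\le4\|\bar\Theta\|_*+\frac{2\Phi(\theta^{(0)})}{\epsilon_0^2\eta T}.
$$
The stated bounds follow from $G_T\le2\Gamma\bar N$ and $Q_T\le2\bar Q+2\lambda^2\bar N$. ∎
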